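\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof for Sending a Message with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice has an $L$-bit message for Bob, who does not know $L$. They share a synchronous two-way channel on which an adversary flips $T$ bits, and neither player knows $T$. The adversary knows the message, but can read neither the channel nor the players' random bits. Aggarwal, Dani, Hayes and Saia showed that the message can be delivered with error probability at most $\delta$ using an expected $L+O\big(T+\min(T+1,L/\log L)\log(L/\delta)\big)$ bits.

We give a short, self-contained proof of their theorem. In our algorithm, one polynomial evaluation both repairs and authenticates Bob's copy of the message, and there is no separate phase for sending $L$. The bound on the number of bits sent holds in every execution, and improves to $L+O\big(T+\log\sum_{t\le T}\binom Lt+\log(L/\delta)\big)$.
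\end{abstract}

\section{Introduction}

How much machinery does it take to send a message when the amount of noise is unknown, and the receiver does not even know how long the message is? Aggarwal, Dani, Hayes and Saia~\cite{ADHS} solved this problem for private channels. Their solution combines Reed--Solomon decoding with majority votes, Naor--Naor fingerprints, algebraic manipulation detection (AMD) codes, an inner error-correcting code, and a statistical test for silence. Its cost analysis relates the number of rounds to the number of corrupted symbols that Bob has accumulated. The message length is sent beforehand, using a multiparty compiler from a second paper~\cite{multi}.

In this paper we prove their theorem from two elementary facts: good linear codes exist, and a nonzero polynomial has few roots. Alice sends her message once, in plaintext. Bob then asks for the value of its fingerprint polynomial at a random point, and looks for a matching string among those closest to what he heard. If there is none, the players try again with a larger field and a longer list. Nothing is kept from a failed attempt, so the analysis needs only a union bound and a geometric sum.

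\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, there is an algorithm with the following properties for every $\delta\in(0,1)$, every message of length $L\ge2$, and every adversary that flips at most $T$ bits. Let $V=\sum_{t\le T}\binom Lt$.
\begin{enumerate}
\item With probability at least $1-\delta$, Bob outputs the message and both players terminate within $O(L+T+\log(1/\delta))$ channel steps.
\item In every execution, the number of bits sent is at most $L+O(T+\log V+\log(L/\delta))$, and hence at most
\begin{equation}\label{eq:bound}
L+O\left(T+\min\left(T+1,\frac{L}{\log L}\right)\log\frac L\delta\right).
\end{equation}
\end{enumerate}
\end{theorem}

The main theorem of~\cite{ADHS} asserts success probability $1-\delta$ and the bound~\eqref{eq:bound} in expectation, so it follows from Theorem~\ref{thm:main}. Our first bound can be smaller. For example, when $\delta$ is polynomially small in $L$, it is $L+o(L)$ for all $T=o(L)$, whereas~\eqref{eq:bound} gives this for $T=o(L/\log L)$.

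As in~\cite{ADHS}, cost is measured in bits sent and local computation is free. Our players are silent in some steps, so the bound on elapsed time is linear but does not have leading constant $1$. Bob's search can take exponential computation. Section~\ref{sec:efficient} shows how to achieve~\eqref{eq:bound} with polynomial computation instead.

\subsection{Related Work}

\noindent\textbf{Unknown Noise on Private Channels.}
The model is due to Dani, Hayes, Movahedi, Saia and Young~\cite{DHMSY}, who show that privacy is necessary and use silence to signal termination. The closest works to ours are~\cite{ADHS} and~\cite{multi}. From the first we take the plan of sending plaintext and repairing it afterwards. Our rounds are a stripped-down form of the exchange in the second, where the sender requests a random key from an otherwise idle receiver and authenticates her reply with it. Both papers observe that a linear code turns bit flips into an additive offset. Fargion, Gelles and Gupta~\cite{FGG} use attempts of doubling length to simulate any protocol of known length $L$ with $O(L+T)$ bits.

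\medskip
\noindent\textbf{Fingerprints and Lists.}
Our polynomial is the AMD tag of Cramer, Dodis, Fehr, Padr\'o and Wichs~\cite{CDFPW}, with the leading exponent chosen to separate strings of different lengths. Guruswami and Smith~\cite{GS} use that tag to select the right message from a list under oblivious errors. Lengthening a hash until the receiver finds a match is the idea behind interactive Slepian--Wolf coding over noiseless channels~\cite{FS,TVW}.

Our contribution is a way of combining these ideas that leaves little to prove. Silence is read as the field element $0$, so it needs no separate analysis. The tag does the work of the Reed--Solomon symbols. The schedule is fixed in advance and Bob's list contains strings of every possible length, so the players never need to agree on $L$.

\subsection{Formal Model}\label{sec:model}

We use the model of~\cite{ADHS}. Logarithms are to base $2$, and all implied constants are absolute.

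\paragraph{Initial state.} Alice holds $M\in\{0,1\}^L$. Both players know $\delta$ and have private random bits. Bob knows nothing about $M$ or $L$, and neither player knows $T$.

\paragraph{Channel steps.} The players share a clock. In each step the channel can carry one bit, in either direction. Local computation takes no time.

\paragraph{The adversary.} The adversary has a finite budget of $T$ flips. Its moves may depend on $M$, on the algorithm, and on its own coins, which we regard as fixed. We also let it see which steps are silent, up to and including the current one. It gets no other information about the players' random bits.

\paragraph{Silence on the channel.} A step is silent if nobody sends. The adversary chooses, at no cost, the bit heard at the start of each run of silent steps. That bit repeats through the run, and each change to it costs one flip.

\subsection{Paper organization}

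Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Neither relies on any cited result. Section~\ref{sec:efficient} gives the computationally efficient variant, which the main theorem does not need. Section~\ref{sec:conclusion} lists open problems.

\section{The Algorithm}\label{sec:alg}

\subsection{Notation}

\paragraph{Slots.} Apart from the plaintext, the players send only field elements. An element of $GF(2^n)$ travels in a \emph{slot of size $n$}, which is a block of $16n$ steps assigned to one player. That player either \emph{uses} the whole slot or leaves it silent.

\begin{lemma}\label{lem:slot}
Elements of $GF(2^n)$ can be encoded and decoded so that the listener in a slot of size $n$ hears $u+a$, where $u$ is the element sent, or $u=0$ if the slot is silent. The \emph{offset} $a$ depends only on the adversary's moves in the slot and on whether the slot is used. If the slot contains at most $n$ flips, then $a=0$.
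\end{lemma}

\begin{proof}
Identify $GF(2^n)$ with $GF(2)^n$. There is a linear map $E\colon GF(2)^n\to GF(2)^{8n}$ such that $E(u)$ has Hamming weight greater than $2n$ for all $u\neq0$. This is Varshamov's bound~\cite{Var}, and we recall the proof. For a random linear $E$ and a fixed $u\ne0$, the weight $w$ of $E(u)$ satisfies
\[
\Pr\{w\le 2n\}\le 4^n\,\mathbb E[2^{-w}]=4^n(3/4)^{8n}<2^{-n},
\]
so a union bound over $u$ suffices.

Choose a word of least weight, the \emph{leader}, in each coset of the image of $E$. Every word $z$ is uniquely the sum of some $E(u)$ and a leader; put $D(z)=u$. Then $D(E(u)+e)=u+D(e)$ for all $u$ and $e$. A word $e$ of weight at most $n$ is strictly the lightest in its coset, so it has $D(e)=0$.

The sender transmits each bit $\beta$ of $E(u)$ as the pair $0\beta$. The listener adds the two bits of each pair modulo $2$ and applies $D$ to the $8n$ sums. In a used slot, the sums form $E(u)+e$, where $e$ marks the pairs with exactly one flip. In a silent slot, they form the word $e$ that marks the pairs within which the adversary paid to change the bit. In both cases the offset is $D(e)$, and the weight of $e$ is at most the number of flips.
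\end{proof}

\paragraph{Fingerprints.} The \emph{fingerprint} of a bit string $x=x_1\cdots x_\ell$, with $\ell\ge1$, is the polynomial
\[
P_x(X)=X^{2\ell+1}+\sum_{k=1}^{\ell}x_kX^k .
\]

\begin{lemma}\label{lem:poly}
If $x\ne M$ and $b,c\in GF(2^n)$, then $P_x(X)$ and $P_M(X+b)+c$ are distinct polynomials.
\end{lemma}

\begin{proof}
If $|x|\ne L$, their degrees differ. Suppose $|x|=L$. Their coefficients of $X^{2L}$ are $0$ and $(2L+1)b=b$, which settles the case $b\ne0$. If $b=0$, their coefficients of $X^k$ differ wherever $x_k\ne M_k$.
\end{proof}

\subsection{Algorithm overview}

Time is divided into \emph{stages} $i=1,2,\dots$, on a schedule that depends only on $\delta$. Stage $i$ begins with a \emph{window} of $2^{i-1}$ steps. It then has one \emph{round of size $n$} for each power of two $n$ with
\begin{equation}\label{eq:sizes}
8i+2\log(1/\delta)\le n\le 2^i,
\end{equation}
in increasing order of $n$. Early stages have no rounds. A round of size $n$ consists of three slots of size $n$.

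\paragraph{Windows.} Alice sends $M$ in the first $L$ window steps, across as many stages as this takes, and is silent in all later window steps. She is \emph{active} from the time she has sent all of $M$ until she terminates. Bob appends every bit he hears in a window to a string $y$. During the rounds of stage $i$, the length of $y$ is $2^i-1$.

\paragraph{Rounds.} In a round of size $n$ in stage $i$, Bob's \emph{candidates} are, for each length $1\le\ell<2^i$, the $\min(2^{n/2},2^\ell)$ strings of length $\ell$ closest to $y_1\cdots y_\ell$ in Hamming distance. Ties are broken lexicographically. The round runs as follows. Players are silent unless told to send, and do nothing after terminating.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{One round of size $n$}
\begin{enumerate}
\item \emph{Call.} If Alice is active, she sends a uniformly random $s\in GF(2^n)$.
\item \emph{Challenge.} If Bob heard a nonzero call, he sends a uniformly random $r\in GF(2^n)$.
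\item \emph{Response.} If Alice is active, let $r'$ be what she heard in the challenge slot. If $r'=0$, she terminates. Otherwise she sends $P_M(r')$.
\end{enumerate}
If Bob sent $r$, and what he heard in the response slot equals $P_x(r)$ for some candidate $x$, then he outputs one such $x$ and terminates.
\end{minipage}}
\end{center}

\subsection{Example Run}

The following run shows what each slot is for.
\begin{enumerate}
\item While Alice is still sending plaintext, the adversary forges a call. Bob wastes a challenge, but the forgery cost a proportional number of flips. The adversary does not know $r$, so it is unlikely to forge a response.
\item Alice finishes the plaintext and starts calling. Calls and challenges are random, so the adversary is unlikely to turn either into $0$.
\item The plaintext was badly corrupted, and at first $M$ is not a candidate. The rounds grow until it is. Bob then outputs $M$ and terminates.
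\item Alice's next call goes unanswered. She hears $0$ and terminates.
\end{enumerate}

\section{Analysis}\label{sec:analysis}

Let $N$ be the least power of two such that
\[
N\ \ge\ T+2\log V+128\log(L/\delta).
\]
Let $i_0$ be the stage in which Alice becomes active, so that $2^{i_0-1}\le L<2^{i_0}$. Put $j=\max(i_0,\log(2N))$.

\subsection{Termination}

\begin{lemma}\label{lem:term}
Stage $j$ has a round of size $2N$. In every execution, Alice terminates by the end of that round.
\end{lemma}

\begin{proof}
We have $8i_0\le16\log L\le N/2$. Also $8\log(2N)\le N/2$, since $N\ge128$. Hence $8j+2\log(1/\delta)\le N$ and $2N\le2^j$, so stage $j$ has rounds of sizes $N$ and $2N$. Since $N\ge T$, all offsets in these two rounds are $0$.

The message $M$ is one of the $V\le2^{N/2}$ strings within distance $T$ of $y_1\cdots y_L$. It is therefore a candidate in the round of size $N$, if Bob is still running. Suppose Alice has not terminated by the end of that round. Then she heard a nonzero challenge, so Bob sent some $r$, heard $P_M(r)$ in response, and terminated. In the round of size $2N$, Alice therefore hears $0$ and terminates.
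\end{proof}

\subsection{Probability of Failure}

Call a round \emph{bad} if neither player has terminated when it begins, and during the round Alice terminates or Bob outputs a string other than $M$.

\begin{lemma}\label{lem:fail}
The probability that some round is bad is less than $\delta$.
\end{lemma}

\begin{proof}
Consider a round of size $n$ in stage $i$. Condition on the execution before it, and assume that neither player has terminated. This fixes the candidates. There are at most $(2^i-1)2^{n/2}$ of them, and their fingerprints have degree less than $2^{i+1}$. Regard $s$ and $r$ as drawn at the start of the round.

Suppose Alice is active, so that $P_M$ also has degree less than $2^{i+1}$. Let $a,b,c$ be the offsets that the three slots have if all three are used. These do not depend on $s$ or $r$. Unless $s=a$ or $r=b$, all three slots are indeed used, Alice does not terminate, and Bob hears the response $P_M(r+b)+c$. By Lemma~\ref{lem:poly}, each candidate $x\ne M$ matches this response for fewer than $2^{i+1}$ values of $r$.

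Suppose instead that Alice is not yet active. Then she does not terminate, and in the silent response slot Bob hears an offset $c$ that does not depend on $r$. Since $P_x$ is not constant, each candidate again matches for fewer than $2^{i+1}$ values of $r$.

In both cases, by~\eqref{eq:sizes}, the round is bad with probability at most
\[
\frac{2+(2^i-1)\,2^{n/2}\,2^{i+1}}{2^n}\ \le\ 2^{2i+1-n/2}\ \le\ \frac{2\delta}{4^{i}}.
\]
Stage $i$ has at most $i$ rounds, and $\sum_{i\ge1}2\delta\,i/4^i=8\delta/9$.
\end{proof}

\subsection{Cost to the algorithm}

\begin{lemma}\label{lem:cost}
In every execution, the players send at most $L+384N+16T$ bits.
\end{lemma}

\begin{proof}
The windows cost $L$ bits.

Next consider the rounds that begin with Alice active. By Lemma~\ref{lem:term}, none comes after stage $j$, and those in stage $j$ have total size less than $4N$. If any comes before stage $j$, then $j>i_0$, so $2^j=2N$. In that case all rounds before stage $j$ have total size less than $\sum_{i<j}2^{i+1}<4N$. A round of size $n$ costs at most $48n$ bits, so these rounds cost at most $48\cdot8N=384N$ bits.

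In any other round, of size $n$ say, Alice is silent. Bob sends $16n$ bits only if the call slot has a nonzero offset, which takes more than $n$ flips in that slot. These rounds together cost at most $16T$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fail}, with probability at least $1-\delta$ no round is bad. Assume this. Alice terminates in some round, by Lemma~\ref{lem:term}. That round is not bad, so Bob terminated in an earlier one. The earlier round is not bad either, so he output $M$. All this happens by the end of stage $j$, and so within $O(2^j)=O(L+N)$ steps. Since $V\le2^L$, part~1 follows.

Lemma~\ref{lem:cost} gives the first bound of part~2. The bound~\eqref{eq:bound} follows because
\[
\log V\le\min\big(T\log(L+1),\,L\big)\le2\min\Big(T,\frac L{\log L}\Big)\log L
\]
and $\min(T+1,L/\log L)\ge1$.
\end{proof}

\section{Efficient Computation}\label{sec:efficient}

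Bob's search can be replaced by syndrome decoding. For this section only, we use three classical results. All algorithms in them are deterministic.
\begin{enumerate}
\item[(a)] For some constant $C$ and every $n$, there is a linear map $E\colon GF(2)^n\to GF(2)^{Cn}$ and a decoder $D_0$ that recovers $u$ from any word within distance $n$ of $E(u)$. Both run in polynomial time. (Take a Justesen code~\cite{Jus} and pad with zeros.)
\item[(b)] For $1\le t<\ell/2$, the BCH syndrome is a linear map from $\ell$ bits to $t\lceil\log(\ell+1)\rceil$ bits that determines any word of weight at most $t$. Computing the syndrome and recovering the word both take polynomial time (see~\cite[Section 6.3]{DORS}).
\item[(c)] The field $GF(2^n)$ can be constructed in time polynomial in $n$~\cite{Sho}.
\end{enumerate}

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}, there is an algorithm that satisfies part~1, obeys the bound~\eqref{eq:bound} in every execution, and uses local computation polynomial in the number of elapsed steps.
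\end{theorem}

\begin{proof}
Round $\delta$ down to a power of $1/2$. In Lemma~\ref{lem:slot}, use the code from (a), with $D_0$ returning $0$ when it fails. Let $R$ be a linear left inverse of $E$, and decode by $D(z)=Rz+D_0(z+ERz)$. Then $D(Eu+e)=u+D(e)$. If $e$ has weight at most $n$, then $D(e)=Re+Re=0$. So the lemma holds with slots of $2Cn$ steps.

Add one slot at the start of each round. In it, an active Alice sends $L$ in $n/2$ bits, which is possible because $L<2^i$. In the other $n/2$ bits she sends $M$ if $L\le n/2$, and otherwise the syndrome of $M$ for $t=\lfloor n/(2\lceil\log(L+1)\rceil)\rfloor$.

Bob reads a length $\ell$ from this slot and forms a single candidate of that length. If $\ell\le n/2$, he reads it off directly. Otherwise he subtracts the syndrome of $y_1\cdots y_\ell$ from the one he heard, recovers an error pattern by (b), and adds that pattern to $y_1\cdots y_\ell$. If $\ell\notin[1,2^i)$ or the recovery fails, he has no candidate.

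The proof of Lemma~\ref{lem:fail} applies once we also condition on the new slot. In the definition of $N$, replace $\log V$ by $\min(L,T\lceil\log(L+1)\rceil)$. In the round of size $N$ in stage $j$, either $L\le N/2$ or $t\ge T$. So if both players are still running, Bob's candidate is $M$, and Lemma~\ref{lem:term} holds. Lemma~\ref{lem:cost} changes only in its constants, and we conclude as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the theorem of Aggarwal, Dani, Hayes and Saia using a fixed schedule, one linear code and one polynomial. The resulting bound on the number of bits sent holds in every execution.

The proof leaves two questions. First, our schedule contains idle steps. Is there an equally simple algorithm for unknown $L$ in which the number of channel steps, idle ones included, obeys~\eqref{eq:bound}? Second, can the sharper overhead $O(T+\log V+\log(L/\delta))$ be achieved just as simply with polynomial computation?

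\begin{thebibliography}{99}

\bibitem{ADHS} A. Aggarwal, V. Dani, T. P. Hayes and J. Saia. Sending a message with unknown noise. In \emph{Proc.\ ICDCN}, 2018. arXiv:1605.04486.

\bibitem{multi} A. Aggarwal, V. Dani, T. P. Hayes and J. Saia. Distributed computing with channel noise. arXiv:1612.05943.

\bibitem{CDFPW} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o and D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In \emph{Proc.\ EUROCRYPT}, 2008.

\bibitem{DHMSY} V. Dani, T. P. Hayes, M. Movahedi, J. Saia and M. Young. Interactive communication with unknown noise rate. \emph{Information and Computation}, 2018. arXiv:1504.06316.

\bibitem{DORS} Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. \emph{SIAM Journal on Computing} 38(1), 2008. arXiv:cs/0602007.

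\bibitem{FGG} E. Fargion, R. Gelles and M. Gupta. Interactive coding with unbounded noise. In \emph{Proc.\ APPROX/RANDOM}, 2024. arXiv:2407.09463.

\bibitem{FS} M. Feder and N. Shulman. Source broadcasting with unknown amount of receiver side information. In \emph{Proc.\ IEEE Information Theory Workshop}, 2002.

\bibitem{GS} V. Guruswami and A. Smith. Optimal rate code constructions for computationally simple channels. \emph{Journal of the ACM}, 2016. arXiv:1004.4017.

\bibitem{Jus} J. Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Transactions on Information Theory} 18(5), 1972.

\bibitem{Sho} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation} 54, 1990.

\bibitem{TVW} H. Tyagi, P. Viswanath and S. Watanabe. Interactive communication for data exchange. arXiv:1601.03617.

\bibitem{Var} R. R. Varshamov. Estimate of the number of signals in error correcting codes. \emph{Doklady Akademii Nauk SSSR} 117, 1957.

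\end{thebibliography}

\end{document}
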